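\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Task-Robust Meta-Learning at an Additive Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Task-robust meta-learning minimizes the largest of $n$ task losses by playing the model against a vector of task weights. For nonconvex losses, Collins, Mokhtari and Shakkottai showed that $\bigO(\max\{\epsilon^{-5},\delta^{-5}\})$ stochastic gradient evaluations, with constants depending on $n$, give a pair that is $(\epsilon,\delta)$-stationary in expectation. Later min-max methods improve the exponents, but their bounds multiply a power of $1/\epsilon$ by a power of $1/\delta$. We present an algorithm that attains the same guarantee with $\tO(\epsilon^{-3}+n\delta^{-2})$ evaluations, under weaker second-moment assumptions and on any closed convex domain. A lower bound shows that this is optimal under those assumptions, up to logarithms, jointly in $\epsilon$, $\delta$ and $n$. The complexity is thus the cost of training on one task plus the cost of finding the worst task for one fixed model. We also prove that such an additive bound is impossible when the task weights must be nearly optimal for the realized model. For that stronger requirement the complexity at $\delta=\epsilon$ is $\tilde\Theta(n\epsilon^{-3})$.
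\end{abstract}

\section{Introduction}

Meta-learning uses a collection of training tasks to produce a model that can adapt from a few examples. In Model-Agnostic Meta-Learning (MAML) \citep{finn}, the learned object is an initialization $w$, judged by its average loss after a task-specific gradient step. A good average can hide poor performance on rare or hard tasks. Collins, Mokhtari and Shakkottai \citep{collins} therefore proposed Task-Robust MAML (TR-MAML), which minimizes the largest of $n$ task losses by descent on $w$ and ascent on a vector $p$ of task weights.

Their main convergence theorem concerns nonconvex losses. It gives a random pair $(w,p)$ such that the weighted loss has gradient at most $\epsilon$ in root mean square, and no task has an expected loss more than $\delta$ above the expected weighted loss. The cost is $\bigO(\max\{\epsilon^{-5},\delta^{-5}\})$ stochastic gradient evaluations. The two accuracies compete in their analysis: the weights must move to find the worst task, and each such move can undo progress made by the model. We show that this competition can be removed. Our contributions are as follows.
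\begin{itemize}
\item We give an algorithm that attains the guarantee of \citep{collins} with $\tO(\epsilon^{-3}+n\delta^{-2})$ evaluations, with or without constraints (Theorem~\ref{thm:main}). The model descends on the weighted loss plus a fixed multiple of the variance across tasks. The progress undone by a weight update is controlled by that variance, and the same variance is subtracted from the regret of the weights. The algorithm can therefore stop before more than a logarithmic amount of progress has been undone.
\item We prove that every randomized algorithm needs $\Omega(\epsilon^{-3}+n\delta^{-2})$ evaluations under our assumptions (Theorem~\ref{thm:lower}).
\item We separate this guarantee from its pointwise version, in which $p$ must be $\delta$-optimal for the realized $w$. That version needs $\tilde\Omega(n\epsilon^{-1}\delta^{-2})$ evaluations for small $\delta\ge\epsilon$ (Theorem~\ref{thm:point}), and the bound is tight at $\delta=\epsilon$ (Proposition~\ref{prop:point}).
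\end{itemize}

\noindent\textbf{Related Work.}
The closest works are \citep{collins} and its precursor by Qian et al.\ \citep{qian}, whose rate for the same type of guarantee is $\bigO(\max\{\epsilon^{-6},\delta^{-3}\})$. Chen et al.\ \citep{chen} also return a distribution over models, using multiplicative weights and an oracle for approximate global minimization. For convex losses, near-optimal rates in which $n$ enters additively are known \citep{soma}.

Most later work studies pointwise criteria. Variance-reduced methods for objectives linear in $p$ reach $\bigO(\epsilon^{-5})$ for their respective stationarity measures \citep{trandinh,zhangxiao}. For general nonconvex-concave problems, a small gradient of the Moreau envelope costs $\tO(\epsilon^{-6})$ \citep{rafique}, and this exponent is optimal for zero-respecting methods \citep{wu,song}. The best bounds we have found in the literature that apply to our criterion are those of Zhang et al.\ \citep{zhang}. Under mean-square smoothness they obtain game stationarity, and hence our criterion with $\delta=\bigO(\epsilon)$, in $\bigO(\epsilon^{-9/2})$ evaluations. Their strongly concave rates, applied with a regularizer of size $\delta$, scale as $\min\{\epsilon^{-4}\delta^{-1},\epsilon^{-3}\delta^{-3/2}\}$ for fixed $n$. These results cover more general games and a stronger criterion than Theorem~\ref{thm:main}.

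Several of our tools are established. The link between variance penalties and $\chi^2$ reweighting is studied in \citep{duchi}. Negative regret terms obtained by looking ahead are central to optimistic online learning \citep{rakhlin}, and switching between two kinds of steps goes back to Polyak \citep{polyak}. Our gradient tracker is the SARAH/SPIDER recursion \citep{sarah,spider}, with truncation used for high-probability bounds in the spirit of \citep{cutkosky}. The lower bounds use the chain method of \citep{carmon,arjevani}, the hiding of each link in one of many losses from \citep{ball}, and the bandit argument of \citep{auer}. The new elements are the variance accounting of Lemma~\ref{lem:dual}, with its stopping rule, and a chain that remains nonstationary under every nearly optimal reweighting.

\section{Problem Formulation}

Task $i\in[n]$ is a distribution $\mathcal D_i$ over task instances $\xi$, and $f_i(w;\xi)$ is the loss of the initialization $w$ on an instance. In MAML an instance consists of a training loss and a test loss, and
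\begin{equation}\label{eq:maml}
f_i(w;\xi)=f^{\rm test}_\xi\big(w-\alpha\nabla f^{\rm train}_\xi(w)\big).
\end{equation}
The setting of \citep{collins} is the case where $\mathcal D_i$ is uniform over finitely many observed instances. Our upper bounds do not depend on their number. Put $F_i(w)=\E f_i(w;\xi)$ and $F=(F_1,\dots,F_n)$. For a nonempty closed convex set $\W\subseteq\R^d$ and the probability simplex $\Delta_n$, the problem is
\[
\min_{w\in\W}\max_{p\in\Delta_n}\ \phi(w,p),\qquad \phi(w,p)=\ip{p}{F(w)}.
\]
One \emph{evaluation} returns $f_i(w;\xi)$ and $\nabla f_i(w;\xi)$ for a chosen task $i$ and point $w\in\W$. The instance is either freshly drawn from $\mathcal D_i$ or one drawn earlier.

Let $\|\cdot\|$ be the Euclidean norm and let $M$ be the smoothness constant of Assumption~\ref{as} below. Define the projected gradient by
\[
\G(w,v)=2M\big(w-\Pi_\W(w-\tfrac{v}{2M})\big),\qquad \bar g(w,p)=\G(w,\nabla_w\phi(w,p)).
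\]
If $\W=\R^d$ then $\bar g=\nabla_w\phi$. A random pair $(w,p)\in\W\times\Delta_n$ is \emph{$(\epsilon,\delta)$-stationary in expectation} if
\begin{equation}\label{eq:goal}
\E\|\bar g(w,p)\|^2\le\epsilon^2
\qquad\text{and}\qquad
\E\,\phi(w,p)\ge\max_{p'\in\Delta_n}\E\,\phi(w,p')-\delta .
\end{equation}
These are the two inequalities established in Theorems 2 and 3 of \citep{collins}. (Their constrained result projects a mini-batch gradient, which changes $\bar g$ by at most the mini-batch error.) The criterion suits a randomized initialization. For example, if $\phi(w,p)-\inf_u\phi(u,p)\le D\|\bar g(w,p)\|$ for all pairs, then \eqref{eq:goal} gives $\max_i\E F_i(w)\le\inf_u\max_iF_i(u)+D\epsilon+\delta$.

A pair is \emph{pointwise $(\epsilon,\delta)$-stationary} if
\begin{equation}\label{eq:point}
\|\bar g(w,p)\|\le\epsilon\qquad\text{and}\qquad\phi(w,p)\ge\max_iF_i(w)-\delta .
\end{equation}
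This is the definition from which \citep{collins} starts. It is not implied by \eqref{eq:goal}, where the maximum is outside the expectation. Section~\ref{sec:lower} shows that the two notions have different complexities.

\section{Algorithm}\label{sec:alg}

The algorithm uses the bounds $B,L,M$ on losses, gradients and smoothness from Assumption~\ref{as}. For $q\in\Delta_n$ write $\Var_q(z)=\sum_iq_i(z_i-\ip qz)^2$. Set $\lambda=1/(4B)$ and
\[
\Psi(w,q)=\phi(w,q)+\frac\lambda2\Var_q(F(w)),\qquad
P_i(w,q)=q_i\big(1+\lambda(F_i(w)-\phi(w,q))\big).
\]
Since $|F_i|\le B$, we have $P(w,q)\in\Delta_n$. Direct calculation gives
\begin{equation}\label{eq:ident}
\nabla_w\Psi(w,q)=\sum_iP_i(w,q)\nabla F_i(w),\qquad
\phi(w,P(w,q))=\phi(w,q)+\lambda\Var_q(F(w)).
\end{equation}
So a stationary point of $\Psi(\cdot,q)$ is stationary for the weights $P(w,q)$, and these weights earn more than $q$ by a multiple of the variance. The algorithm descends on $\Psi$, and updates $q$ only at nearly stationary points. It uses three subroutines.

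\medskip\noindent\textbf{Gradient estimates.}
Because $\Psi$ is quadratic in $F$, its gradient can be estimated without estimating all $n$ losses. For independent $\xi,\xi'\sim\mathcal D_i$ and $\xi''\sim\mathcal D_j$, let
\[
H_{ij}(w)=\big(1+\lambda f_i(w;\xi')-\lambda f_j(w;\xi'')\big)\nabla f_i(w;\xi).
\]
With all indices drawn independently, we use the following estimates. Each costs at most six evaluations.
\begin{itemize}
\item[(a)] For $\nabla_w\Psi(w,q)$, take $H_{ij}(w)$ with $i,j\sim q$.
\item[(b)] For $\nabla_w\Psi(w',q)-\nabla_w\Psi(w,q)$, take $H_{ij}(w')-H_{ij}(w)$ with $i,j\sim q$ and the same instances at both points.
\item[(c)] For $\nabla_w\Psi(w,q')-\nabla_w\Psi(w,q)$, let $s=\|q'-q\|_1$. Draw $i\sim q$, $j\sim q'$, and $l$ with probability $|q'_l-q_l|/s$. Take $s\operatorname{sign}(q'_l-q_l)(H_{lj}(w)+H_{il}(w))$, or zero if $s=0$.
\end{itemize}

\noindent\textbf{Tracking.}
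Write $\rms X=(\E\|X\|^2)^{1/2}$. Let $a_0,a_1,\dots$ be at most $R$ vectors, where $a_t$ and a known number $s_t\ge0$ are determined by the history before round $t$. Suppose that, given this history, we can draw independent unbiased estimates of $a_t$ with rms norm at most $\sigma$, and of $a_t-a_{t-1}$ with rms norm at most $s_t$. For an accuracy $\gamma\le\sigma$ and a failure probability $\rho'\in(0,1)$, set
\[
J=\lceil27\sigma^2\gamma^{-2}\log(2R/\rho')\rceil,\qquad \nu=2\sigma^2/J .
\]
A \emph{truncated average} of $N$ draws divides each draw by $N$, discards the resulting terms of norm greater than $2\nu/\gamma$, and sums the rest. The tracker \emph{restarts} at $t=0$, and whenever $s_{t_0+1}+\dots+s_t>\sigma$, where $t_0$ is the last restart. At a restart, $v_t$ is a truncated average of $J$ estimates of $a_t$. Otherwise $v_t$ is $v_{t-1}$ plus a truncated average of $\lceil Js_t/\sigma\rceil$ estimates of $a_t-a_{t-1}$.

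\medskip\noindent\textbf{Explicit weights.}
The vector $P(w,q)$ involves unknown expectations, and we approximate it once, at the end. A \emph{clipped mean} $\tilde F_i$ is an average of fresh losses $f_i(w;\xi)$, projected onto $[-2B,2B]$. Draw $C=\lceil256L^2/\epsilon^2\rceil$ independent pairs $(i_l,j_l)$ from $q\otimes q$. If task $i$ occurs $c_i\ge1$ times among the $2C$ indices, compute a clipped mean $\tilde F_i$ of $c_i+\lceil L/\epsilon+B/\delta\rceil$ losses. With $e_i$ the standard basis vectors, set
\begin{equation}\label{eq:phat}
\hat p(w,q)=\frac1{2C}\sum_{l=1}^C\Big[e_{i_l}+e_{j_l}+\lambda(\tilde F_{i_l}-\tilde F_{j_l})(e_{i_l}-e_{j_l})\Big].
\end{equation}

Algorithm~\ref{alg} combines these parts, with the parameters
\begin{gather*}
\rho=\frac1{16}\min\Big\{\frac{\epsilon^2}{L^2},\frac\delta B\Big\},\quad
\Lambda=\Big\lceil\log\frac{2(n+1)}\rho\Big\rceil,\quad
\eta=\frac1{16B},\quad b=\Big\lceil\frac{352B}\delta\Big\rceil,\quad K=\Lambda b,\\
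S=2M+\frac{L^2}B,\qquad h=\frac\epsilon{4S},\qquad T=\Big\lceil\frac{2000B\Lambda}{h\epsilon}\Big\rceil .
\end{gather*}
It tracks $\nabla_w\Psi$ at the current pair using (a)--(c), with $\sigma=2L$, $\gamma=\epsilon/8$, $\rho'=\rho/2$ and $R=T+K$. We take $s_t=Sh$ after a descent step and $s_t=3L\|q'-q\|_1$ after an ascent step from $q$ to $q'$.

\begin{algorithm}[t]
\caption{Variance-penalized task-robust training}\label{alg}
\begin{algorithmic}
\State Initialize $w\in\W$, $q=(1/n,\dots,1/n)$ and $k=0$.
\Loop
\State Update the tracked estimate $v$ of $\nabla_w\Psi(w,q)$, and set $G=\G(w,v)$.
\If{$\|G\|>\epsilon/2$} \Comment{descent step}
\State $w\gets w-hG/\|G\|$.
\State If this was the $T$-th descent step, \textbf{abort} and return $(w,q)$.
\Else \Comment{ascent step}
\State $k\gets k+1$ and $(w^k,q^k)\gets(w,q)$.
\State For each $i$, set $z_i=\eta\tilde F_i$, where $\tilde F_i$ is a clipped mean of $b$ losses at $w$.
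\State Set $Y_k=\Var_q(z)$, and then $q_i\gets q_ie^{z_i}/\sum_jq_je^{z_j}$ for all $i$.
\If{$k=K$ or $Y_1+\dots+Y_k\ge11\Lambda$}
\State Draw $\kappa$ uniformly from $[k]$ and \textbf{return} $(w^\kappa,\hat p(w^\kappa,q^\kappa))$.
\EndIf
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}

We need only second-moment bounds. The proofs are collected in the appendix.

\begin{assumption}\label{as}
The functions $f_i(\cdot;\xi)$ and $F_i$ are continuously differentiable on a neighborhood of $\W$, with $\nabla F_i=\E\nabla f_i(\cdot;\xi)$. There are $B,L,M>0$ such that, for all $i$ and all $u,w\in\W$,
\[
\rms{f_i(w;\xi)}\le B,\quad\rms{\nabla f_i(w;\xi)}\le L,\quad
\rms{\nabla f_i(u;\xi)-\nabla f_i(w;\xi)}\le M\|u-w\| .
\]
\end{assumption}

This is weaker than the conditions used in \citep{collins}. There the test losses are $\hat B$-bounded, $\hat L$-Lipschitz and, as used in the proof of their Lemma 3, $\hat M$-smooth. The training losses are $\hat M$-smooth with $\hat\rho$-Lipschitz Hessians. The chain rule applied to \eqref{eq:maml} then gives all three bounds for every instance, with $B=\hat B$, $L=(1+\alpha\hat M)\hat L$ and $M=\hat M(1+\alpha\hat M)^2+\alpha\hat L\hat\rho$.

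The first two lemmas show that the cost of tracking the gradient is governed by the distances traveled by $w$ and $q$.

\begin{lemma}\label{lem:est}
The estimates (a), (b) and (c) are unbiased, with rms norms at most $2L$, $S\|w'-w\|$ and $3L\|q'-q\|_1$, respectively. In particular, $\Psi(\cdot,q)$ is $S$-smooth on $\W$.
\end{lemma}

\begin{lemma}\label{lem:track}
With probability at least $1-\rho'$, the tracker satisfies $\|v_t-a_t\|\le\gamma$ in every round. It always uses $\bigO\big(R+\sigma(\sigma+\sum_ts_t)\gamma^{-2}\log(2R/\rho')\big)$ draws.
\end{lemma}

The next lemma is the main step. There may be about $\Lambda B/\delta$ ascent steps, each with a constant step size, yet together they raise $\Psi$ by only $\bigO(B\Lambda)$.

\begin{lemma}\label{lem:dual}
Let $\tau\le K$ be the number of ascent steps in a run, and let $q^{k+1}$ be the weights after the $k$-th one. Then $\sum_{k\le\tau}\|q^{k+1}-q^k\|_1\le7\Lambda\sqrt b$. Moreover, with probability at least $1-\rho/2$,
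\begin{align}
\sum_{k\le\tau}\big[\Psi(w^k,q^{k+1})-\Psi(w^k,q^k)\big]&\le460B\Lambda,\label{eq:rise}\\
\max_i\sum_{k\le\tau}\big[F_i(w^k)-\phi(w^k,P(w^k,q^k))\big]&\le16B\Big(11\Lambda-\sum_{k\le\tau}Y_k\Big).\label{eq:regret}
\end{align}
\end{lemma}

Inequality \eqref{eq:regret} explains the stopping rule. Once the observed variances add up to $11\Lambda$, the regret is nonpositive and no further ascent is needed. It remains to control the error of the explicit weights.

\begin{lemma}\label{lem:out}
Let $0<\epsilon\le L$ and $0<\delta\le B$. For fixed $(w,q)$, write $\hat p=\hat p(w,q)$ and $P=P(w,q)$. Then $\hat p\in\Delta_n$, it costs $\bigO(L^3/\epsilon^3+nB/\delta)$ evaluations, and
\[
\Big\|\sum_i(\hat p_i-P_i)\nabla F_i(w)\Big\|_{\rm rms}\le\frac\epsilon4,\qquad
|\E\,\phi(w,\hat p)-\phi(w,P)|\le\frac\delta8 .
\]
\end{lemma}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as} hold on a closed convex set $\W$, let $0<\epsilon\le L$ and $0<\delta\le B$, and put
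\[
Q=\frac{L(BM+L^2)}{\epsilon^3}+\frac{nB^2}{\delta^2}.
\]
The output of Algorithm~\ref{alg} is $(\epsilon,\delta)$-stationary in expectation. Every run uses $\bigO(Q\log^2Q)$ evaluations, with a universal implied constant.
\end{theorem}

For fixed $B,L,M$, a budget of $N$ evaluations therefore gives $\epsilon=\tO(N^{-1/3})$ and $\delta=\tO(\sqrt{n/N})$ in the same run. Theorem 2 of \citep{collins} gives $\epsilon=\bigO(N^{-\beta/2})$ and $\delta=\bigO(N^{-\min\{2\beta,1-2\beta\}})$ for a chosen $\beta\in(0,\frac12)$, which balances at $N^{-1/5}$ for both.

\begin{remark}
The additive form does not depend on reusing instances. Suppose the last bound of Assumption~\ref{as} is replaced by $M$-smoothness of each $F_i$. Lemma~\ref{lem:est}, applied to the deterministic losses $F_i$, still shows that $\Psi$ is $S$-smooth. Restarting the tracker in every round then costs $\bigO((T+K)J)=\tO(\epsilon^{-4}+\epsilon^{-2}\delta^{-1})$ evaluations, and the rest of the proof is unchanged. The total is $\tO(\epsilon^{-4}+n\delta^{-2})$.
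\end{remark}

\section{Lower Bounds}\label{sec:lower}

Let $\mathcal P_n$ be the class of $n$-task problems that satisfy Assumption~\ref{as} with $B=L=M=1$, on compact convex domains of arbitrary dimension. Algorithms know the domain and may be adaptive and randomized.

\medskip\noindent\textbf{Stationarity in expectation.}
Both terms of Theorem~\ref{thm:main} are necessary.

\begin{theorem}\label{thm:lower}
There is a universal $c>0$ with the following property. Let $n\ge2$ and $0<\epsilon,\delta\le c$. If an algorithm uses at most $N$ evaluations and satisfies \eqref{eq:goal} on every problem in $\mathcal P_n$, then $N\ge c(\epsilon^{-3}+n\delta^{-2})$.
\end{theorem}

The first term is the single-task rate of \citep{arjevani}, which we derive for our class, and the second is the cost of finding a nearly best arm of a bandit.

\medskip\noindent\textbf{Pointwise stationarity.}
Under criterion \eqref{eq:point}, an algorithm can be forced to repeat the search for the worst task about $1/\epsilon$ times.

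\begin{theorem}\label{thm:point}
There is a universal $c>0$ with the following property. Let $n\ge1$, $0<\epsilon\le\delta$ and $\ell=\lceil\log_2(\delta/\epsilon)\rceil+2$, and suppose $\delta\ell^2\le c$. If an algorithm uses at most $N$ evaluations and satisfies \eqref{eq:point} with probability at least $1/2$ on every problem in $\mathcal P_n$, then
\[
N\ge\frac{c\,n}{\ell^5\,\epsilon\,\delta^2}.
\]
\end{theorem}

At $\delta=\epsilon$ this is $\Omega(n\epsilon^{-3})$. A variance-reduced prox-linear method in the style of \citep{zhangxiao}, run on upper confidence bounds for the losses, shows that this is tight.

\begin{proposition}\label{prop:point}
Let $0<\epsilon^2\le\delta\le1$. On $\mathcal P_n$, a pair satisfying \eqref{eq:point} can be found with probability at least $1-\rho'$ using $\bigO\big(n(\epsilon^{-3}+\epsilon^{-1}\delta^{-2})\log\frac{2n}{\epsilon\rho'}\big)$ evaluations.
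\end{proposition}

Thus for $\delta=\epsilon$ the complexity is $\tilde\Theta(\epsilon^{-3}+n\epsilon^{-2})$ in expectation and $\tilde\Theta(n\epsilon^{-3})$ pointwise.

\section{Conclusion}

We determined, up to logarithms, the complexity of the nonconvex guarantee of TR-MAML under second-moment assumptions, and showed that its pointwise version is harder when there are many tasks. Some questions are not settled here. Our $\epsilon$-dependent lower bounds use a high-dimensional polytope and losses bounded in mean square, so they do not establish optimality for the smaller classes with almost-sure bounds or with $\W=\R^d$. Our pointwise bounds match only when $\delta$ and $\epsilon$ are comparable. We also do not know whether the logarithms in Theorem~\ref{thm:main} are needed.

\clearpage
\appendix
\begin{center}\LARGE\textbf{Appendix}\end{center}

\section{Preliminary Facts}

\textbf{Losses.} Assumption~\ref{as} implies that $|F_i|\le B$, $\|\nabla F_i\|\le L$, and $F_i$ is $M$-smooth. Integrating the gradient along a segment and applying Minkowski's inequality gives
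\begin{equation}\label{eq:lip}
\rms{f_i(u;\xi)-f_i(w;\xi)}\le L\|u-w\|.
\end{equation}

\noindent\textbf{Projections.} For $w\in\W$, the map $\G(w,\cdot)$ is $1$-Lipschitz and vanishes at $0$. Hence $\|\bar g\|\le L$. If $G=\G(w,v)$ and $w^+=w-G/(2M)$, the optimality condition of the projection is
\begin{equation}\label{eq:proj}
\ip{v-G}{u-w^+}\ge0\qquad\text{for all }u\in\W.
\end{equation}
Taking $u=w$ gives $\ip vG\ge\|G\|^2$.

\medskip\noindent\textbf{Clipped means.} A clipped mean of $N$ losses at $w$ satisfies
\begin{equation}\label{eq:clip}
\E(\tilde F_i-F_i(w))^2\le B^2/N,\qquad|\E\tilde F_i-F_i(w)|\le B/(4N).
\end{equation}
Indeed, let $X$ be the average before clipping. Clipping cannot increase the distance to $F_i(w)\in[-B,B]$, which gives the first bound. The second follows from
$|\tilde F_i-X|\le(|X-F_i(w)|-B)_+\le(X-F_i(w))^2/(4B)$.

\medskip\noindent\textbf{Concentration.} We use the following Bernstein form of \citep[Theorem 3.4]{pinelis}. Let $(Z_k)$ be a martingale in a Euclidean space with $Z_0=0$. Suppose that, almost surely, its increments have norm at most $a$ and their conditional second moments sum to at most $\nu$. Then
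\begin{equation}\label{eq:pinelis}
\Pr\Big(\sup_k\|Z_k\|\ge r\Big)\le2\exp\Big(-\frac{r^2}{2\nu+2ar/3}\Big).
\end{equation}

\section{Proof of Lemma~\ref{lem:est}}

\begin{proof}
Fix $i,j$ and write $H_{ij}=cg$, where $c(w)$ is the scalar factor and $g(w)=\nabla f_i(w;\xi)$. The two factors are independent, so $\E H_{ij}=(1+\lambda F_i-\lambda F_j)\nabla F_i$. By \eqref{eq:ident},
\[
\nabla_w\Psi(w,q)=\sum_{i,j}q_iq_j\,\E H_{ij}(w).
\]
Thus (a) and (b) are unbiased. So is (c), because $q'_iq'_j-q_iq_j=(q'_i-q_i)q'_j+q_i(q'_j-q_j)$.

Since $\rms{c(w)}\le1+2\lambda B=3/2$, we have $\rms{H_{ij}(w)}\le3L/2$. This gives the bounds for (a) and (c). For (b), write
\[
H_{ij}(w')-H_{ij}(w)=c(w')\big(g(w')-g(w)\big)+\big(c(w')-c(w)\big)g(w).
\]
By independence and \eqref{eq:lip}, its rms norm is at most $(\frac32M+2\lambda L^2)\|w'-w\|\le S\|w'-w\|$. Smoothness of $\Psi$ follows from Jensen's inequality.
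\end{proof}

\section{Proof of Lemma~\ref{lem:track}}

\begin{proof}
An epoch consists of a restart and the following rounds before the next restart. List the scaled draws $X_1,X_2,\dots$ of one epoch, before truncation, in the order in which they are made. At the end of any round $t$ of the epoch, their conditional means sum to $a_t$. (A round with $s_t=0$ has no draws and has $a_t=a_{t-1}$.) Their conditional second moments sum to at most
\[
\frac{\sigma^2}J+\sum_{t:\,s_t>0}\frac{s_t^2}{\lceil Js_t/\sigma\rceil}\le\frac{\sigma^2}J+\frac\sigma J\sum_ts_t\le\nu,
\]
where $t$ ranges over the rounds of the epoch after its restart.

Let $\theta=2\nu/\gamma$. Since $\|X\|\mathbf 1\{\|X\|>\theta\}\le\|X\|^2/\theta$, truncation changes any partial sum of conditional means by at most $\nu/\theta=\gamma/2$. The truncated terms, centered at their conditional means, are martingale increments of norm at most $2\theta$, and their conditional second moments sum to at most $\nu$. By \eqref{eq:pinelis}, conditionally on the history before the epoch, their partial sums reach norm $\gamma/2$ with probability at most
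\[
2\exp\Big(-\frac{3\gamma^2}{40\nu}\Big)=2\exp\Big(-\frac{3J\gamma^2}{80\sigma^2}\Big)\le\frac{\rho'}R .
\]
A union bound over at most $R$ epochs proves the accuracy claim. There are at most $1+\sum_ts_t/\sigma$ restarts, each with $J$ draws, and the other rounds use at most $R+J\sum_ts_t/\sigma$ draws in total.
\end{proof}

\section{Proof of Lemma~\ref{lem:dual}}

\begin{proof}
\textbf{One ascent step.} Consider a step at $w$ from $q$ to $q'$, and write $F=F(w)$. Define
\[
y_i=z_i-\ip qz,\qquad\zeta=z-\eta F,\qquad\chi_i=\zeta_i-\ip q\zeta,
\]
\[
Y=\Var_q(z),\qquad U=\Var_q(\eta F),\qquad X=\sum_iq_i\zeta_i^2 .
\]
As $|z_i|\le1/8$, we have $|y_i|\le1/4$ and $Y\le1/64$. As $\Var_q(\zeta)\le X$,
\begin{equation}\label{eq:YU}
Y\le2U+2X,\qquad U\le2Y+2X.
\end{equation}
The update is $q'_i=q_ie^{y_i}/Z$ with $Z=\sum_iq_ie^{y_i}$. The inequality $0\le e^x-1-x\le x^2$ for $|x|\le1$ gives $1\le Z\le1+Y$. Therefore
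\begin{equation}\label{eq:log}
y_i\le\log(q'_i/q_i)+Y .
\end{equation}
Also $q'_i-q_i=q_iy_i+r_i$, where $r_i=q_i(e^{y_i}-1-y_i)+q_ie^{y_i}(1/Z-1)$. Hence $\|r\|_1\le Y+(Z-1)\le2Y$, and
\begin{equation}\label{eq:move}
\|q'-q\|_1\le\sqrt Y+2Y\le2\sqrt Y .
\end{equation}

To bound the rise of $\Psi$, put $d_i=F_i-\ip qF$ and $u_i=d_i+\frac\lambda2d_i^2$. Since $|d_i|\le2B$, we have $|u_i|\le\frac54|d_i|\le\frac52B$. Moreover $\Var_{q'}(F)\le\sum_iq'_id_i^2$, with equality for $q$ in place of $q'$. The Cauchy--Schwarz inequality and \eqref{eq:YU} now give
\begin{align}
\Psi(w,q')-\Psi(w,q)\le\ip{q'-q}u
&\le\tfrac54\sqrt{Y\Var_q(F)}+5BY\nonumber\\
&=20B\sqrt{YU}+5BY\le35BY+20BX.\label{eq:rise1}
\end{align}
For the regret, use \eqref{eq:ident} with $\lambda=4\eta$, then \eqref{eq:log} and $4U\ge2Y-4X$:
\begin{equation}\label{eq:regret1}
\eta\big[F_i-\phi(w,P(w,q))\big]=y_i-\chi_i-4U\le\log(q'_i/q_i)-Y+4X-\chi_i .
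\end{equation}

\noindent\textbf{The noise terms.} We have $|\zeta_i|\le3/16$, so $0\le X\le1$ and $|\chi_i|\le1$. Conditionally on the history before the losses are drawn, \eqref{eq:clip} gives $\E\zeta_i^2\le1/(256b)$ and $|\E\zeta_i|\le1/(64b)$. Hence
\[
\E e^X\le1+2\E X\le e^{1/b},\qquad
\E e^{-\chi_i}\le1+|\E\chi_i|+\E\chi_i^2\le1+\frac1{32b}+\frac1{64b}\le e^{1/b}.
\]
Let $X_k$ and $\chi_{k,i}$ be the values in the $k$-th ascent step, and set them to zero for $k>\tau$. The $n+1$ processes $\exp(\sum_{l\le k}X_l-k/b)$ and $\exp(-\sum_{l\le k}\chi_{l,i}-k/b)$ are nonnegative supermartingales starting at $1$. By Ville's maximal inequality, they all stay below $e^\Lambda$ except with probability $(n+1)e^{-\Lambda}\le\rho/2$. Since $\tau\le K=\Lambda b$, on this event
\begin{equation}\label{eq:noise}
\sum_{k\le\tau}X_k\le2\Lambda,\qquad-\sum_{k\le\tau}\chi_{k,i}\le2\Lambda\quad\text{for all }i.
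\end{equation}

\noindent\textbf{Summation.} The stopping rule and $Y_k\le1/64$ ensure $\sum_{k\le\tau}Y_k\le12\Lambda$ in every run. By \eqref{eq:move}, the total movement of $q$ is at most $2\sqrt{12\Lambda K}\le7\Lambda\sqrt b$. On the event \eqref{eq:noise}, summing \eqref{eq:rise1} gives at most $(35\cdot12+20\cdot2)B\Lambda=460B\Lambda$. In the sum of \eqref{eq:regret1} the logarithms telescope to at most $\log n\le\Lambda$, so the total is at most $\Lambda-\sum_kY_k+8\Lambda+2\Lambda$. Dividing by $\eta$ proves \eqref{eq:regret}.
\end{proof}

\section{Proof of Lemma~\ref{lem:out}}

\begin{proof}
Since $\lambda|\tilde F_i-\tilde F_j|\le1$, each bracket in \eqref{eq:phat} is a nonnegative vector with sum $2$. Thus $\hat p\in\Delta_n$. With $b'=\lceil L/\epsilon+B/\delta\rceil$, the cost is at most $2C+\min\{n,2C\}b'=\bigO(L^3/\epsilon^3+nB/\delta)$.

Let $A$ be the matrix with columns $\nabla F_i(w)$, so that $\|Ax\|\le L\|x\|_1$. Let $p^\circ$ be \eqref{eq:phat} with the exact values $F_i(w)$ in place of $\tilde F_i$. It is an average of $C$ independent vectors in $\Delta_n$. The $i$-th coordinate of each has mean $q_i+\lambda q_i(F_i(w)-\phi(w,q))=P_i$. Hence $\E p^\circ=P$ and $\rms{A(p^\circ-P)}\le L/\sqrt C$.

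Now condition on the indices. Then
\[
\hat p-p^\circ=\sum_{i:\,c_i\ge1}(\tilde F_i-F_i(w))\,a_i
\]
for fixed vectors $a_i$ with $\|a_i\|_1\le\lambda c_i/C$, and the coefficients are independent. By \eqref{eq:clip} and $\sum_ic_i=2C$, the conditional mean of $\hat p-p^\circ$ has $\ell_1$ norm at most $2\lambda B/(4b')=1/(8b')$. The bias in $\phi$ is therefore at most $B/(8b')\le\delta/8$. The conditional variance of $A(\hat p-p^\circ)$ is at most
\[
\sum_{i:\,c_i\ge1}\frac{B^2}{c_i}\Big(\frac{L\lambda c_i}C\Big)^2=\frac{L^2}{8C}.
\]
Altogether, $\rms{A(\hat p-P)}\le L/\sqrt C+L/\sqrt{8C}+L/(8b')\le\epsilon/4$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}
A descent step stays in $\W$, because $h\le\|G\|/(2M)$ places the new point on the segment from $w$ to $w-G/(2M)\in\W$. Let $\mathcal E$ be the event that all tracking errors are at most $\epsilon/8$ and that \eqref{eq:rise} and \eqref{eq:regret} hold. By Lemmas~\ref{lem:est}--\ref{lem:dual}, $\Pr(\mathcal E)\ge1-\rho$. This event is determined before $\kappa$ and $\hat p$ are drawn.

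\medskip\noindent\textbf{The run does not abort on $\mathcal E$.} By smoothness and $\ip vG\ge\|G\|^2$, a descent step lowers $\Psi$ by at least
\[
h\Big(\|G\|-\frac\epsilon8-\frac{Sh}2\Big)\ge\frac{h\epsilon}4 .
\]
So $T$ descent steps would lower it by at least $500B\Lambda$ in total. This is impossible, since $-B\le\Psi\le9B/8$ and the ascent steps add at most $460B\Lambda$.

\medskip\noindent\textbf{Stationarity.} On $\mathcal E$, the switching test and \eqref{eq:ident} give $\|\bar g(w^k,P(w^k,q^k))\|\le5\epsilon/8$ for every $k\le\tau$. Apply Lemma~\ref{lem:out} conditionally on the run and on $\kappa$, and use $\|\bar g\|\le L$ outside $\mathcal E$. The output $(w,p)$ satisfies
\[
\E\|\bar g(w,p)\|^2\le\Big(\frac{5\epsilon}8+\frac\epsilon4\Big)^2+\rho L^2\le\epsilon^2 .
\]

\noindent\textbf{Optimality of the weights.} On $\mathcal E$ the run ends with $\sum_kY_k\ge11\Lambda$ or with $\tau=K$. In the first case the right side of \eqref{eq:regret} is nonpositive. In the second it is at most $176B\Lambda\le\tau\delta/2$. In both cases, for every $i$,
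\[
\frac1\tau\sum_{k\le\tau}\big[F_i(w^k)-\phi(w^k,P(w^k,q^k))\big]\le\frac\delta2 .
\]
The left side is the conditional expectation over $\kappa$. Lemma~\ref{lem:out} then gives $\E[F_i(w)-\phi(w,p)]\le\delta/2+\delta/8+2B\rho\le\delta$ for every $i$. Since $\phi$ is linear in its second argument, \eqref{eq:goal} follows.

\medskip\noindent\textbf{Cost.} Note that $BS\ge L^2\ge\epsilon^2$. Hence $T=\bigO(\Lambda BS/\epsilon^2)$ and $R=\bigO(\Lambda Q)$, and both $\Lambda$ and $\log(4R/\rho)$ are $\bigO(\log Q)$. In every run, Lemma~\ref{lem:dual} gives
\[
\sum_ts_t\le TSh+21L\Lambda\sqrt b=\bigO\Big(\Lambda\frac{BS}\epsilon+\Lambda L\sqrt{B/\delta}\Big).
\]
By Lemma~\ref{lem:track}, tracking costs
\[
\bigO\Big(\Lambda Q+\Big[\frac{LBS}{\epsilon^3}+\frac{L^2}{\epsilon^2}\sqrt{B/\delta}\Big]\log^2Q\Big).
\]
Young's inequality gives $(L/\epsilon)^2(B/\delta)^{1/2}\le(L/\epsilon)^3+(B/\delta)^{3/2}\le Q$, so this is $\bigO(Q\log^2Q)$. The clipped means in the ascent steps cost at most $nbK=\bigO(\Lambda nB^2/\delta^2)$, and the explicit weights cost $\bigO(Q)$.
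\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
It suffices to prove the two terms separately. Given a one-task problem, run the algorithm on $n$ copies of the task. By Markov's inequality, its output has $\|\bar g\|\le2\epsilon$ with probability at least $3/4$. For one task the second condition in \eqref{eq:point} is automatic. Theorem~\ref{thm:point}, proved independently below, applied with one task and accuracies $(2\epsilon,2\epsilon)$, gives $N=\Omega(\epsilon^{-3})$.

For the second term, let the losses be Bernoulli variables that do not depend on $w$. Under the law $\Pr_0$ all means are $1/2$. Under $\Pr_i$ the mean of task $i$ is raised to $1/2+4\delta$, and then \eqref{eq:goal} forces $\E_ip_i\ge3/4$. Let $N_i$ count the fresh draws from task $i$. Reusing an instance reveals nothing new. So, for $\delta\le1/16$, the chain rule shows that the relative entropy of the transcript under $\Pr_0$ with respect to $\Pr_i$ is
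\[
-\tfrac12\log(1-64\delta^2)\,\E_0N_i\le64\delta^2\,\E_0N_i .
\]
Pinsker's inequality gives $\E_ip_i\le\E_0p_i+(32\delta^2\E_0N_i)^{1/2}$. Averaging over $i$ yields $3/4\le1/n+(32\delta^2N/n)^{1/2}$, and hence $N\ge n/(512\delta^2)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:point}}

The symbols $a$, $m$, $T$ and $J_k$ are local to this section.

\subsection{The construction}

Set
\[
a=18\ell\epsilon,\qquad T=\lfloor1/(6a)\rfloor,\qquad m=\lfloor(288\ell^2\delta)^{-2}\rfloor .
\]
For small $c$ we have $a\le1/8$ and $T,m\ge1$. We show that an algorithm with $N\le Tnm/16$ evaluations succeeds with probability at most $3/8$ on some problem. This proves the theorem, since $Tm=\Omega(\ell^{-5}\epsilon^{-1}\delta^{-2})$.

Let $d=T+96T^2(N+1)$ and $\W=\{w\in[0,3]^d:\sum_lw_l\le3T\}$. Draw a uniformly random injection $\pi:[T]\to[d]$ and write $x_k=w_{\pi(k)}$. Independently, draw i.i.d.\ uniform pairs $(I_k,J_k)\in[n]\times[m]$ for $k\in[T]$. Define $\psi$ by $\psi(0)=0$ and $\psi'(t)=\min\{1,(4t-1)_+\}$, and let
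\[
r_k(x)=\Big(1-\sum_{j<k}(2-x_j)_+^2\Big)_+,\qquad V_k(x)=r_k(x)^\ell\,(1-x_k)_+^2 .
\]
Each task has $m$ equally likely instances, with losses
\begin{equation}\label{eq:hard}
f_i(w;j)=-a\sum_{k=1}^T\psi(x_k)+8\delta m\sum_{k:\,(I_k,J_k)=(i,j)}V_k(x).
\end{equation}
Thus $F_i=-a\sum_k\psi(x_k)+8\delta\sum_{k:I_k=i}V_k$. We even allow the algorithm to choose the instance $j$ in each evaluation.

We first check Assumption~\ref{as}. Each $V_k$ is nonnegative and continuously differentiable on $\R^T$, so its gradient vanishes wherever it does. If $V_k(x)>0$, then $x_k<1$ and $x_j>1$ for all $j<k$. Hence at most one $V_k$ is nonzero at any point.

The function $s=\sum_{j<k}(2-x_j)_+^2$ is $2$-smooth with $\|\nabla s\|=2\sqrt s$. It follows that $r_k^\ell=(1-s)_+^\ell$ is $2\ell$-Lipschitz and $4\ell^2$-smooth. By the product rule, on $[0,3]^T$ we have $V_k\le1$ and $\|\nabla V_k\|\le3\ell$, and $V_k$ is smooth with constant $4\ell^2+8\ell+2\le9\ell^2$. A difference of gradients at two points involves at most two indices $k$, and each index belongs to a single instance. Therefore the second term of \eqref{eq:hard} satisfies all three bounds of Assumption~\ref{as} with constant $8\delta\sqrt m\cdot18\ell^2\le1/2$. The first term satisfies them with constants $3aT$, $a\sqrt T$ and $4a$, each at most $1/2$. So the problem lies in $\mathcal P_n$.

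\subsection{A stationary pair has $x_T>1/4$}

Suppose $(w,p)$ satisfies \eqref{eq:point}, and write $\partial_k$ for the derivative in $x_k$. We claim that
\begin{equation}\label{eq:partial}
x_k\le2\quad\Longrightarrow\quad\partial_k\phi(w,p)\ge-2\epsilon .
\end{equation}
Obtain $u$ from $w$ by raising $x_k$ by $1$ and removing total mass $1$ from the coordinates outside the range of $\pi$, or all of their mass if there is less. Then $u\in\W$ and $\|u-w\|\le\sqrt2$. The gradient $v=\nabla_w\phi(w,p)$ vanishes outside the range of $\pi$, and $\|v\|\le1$. With $G=\bar g(w,p)$ and $w^+=w-G/2$, inequality \eqref{eq:proj} gives
\[
-\partial_k\phi=\ip v{w-u}\le\ip v{w-w^+}+\ip G{w^+-u}\le\tfrac12\|G\|+\ip G{w-u}\le2\|G\| .
\]
This proves \eqref{eq:partial}.

Now suppose $x_T\le1/4$, and let $k$ be the first index with $x_k<1$. Only $V_k$ can be nonzero. By \eqref{eq:partial},
\[
a\psi'(x_k)+16\delta\,p_{I_k}r_k^\ell(1-x_k)\le2\epsilon .
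\]
Since $a>2\epsilon$ and $\psi'=1$ on $[1/2,\infty)$, we get
\begin{equation}\label{eq:small}
x_k<1/2\qquad\text{and}\qquad8\delta\,p_{I_k}r_k^\ell\le2\epsilon .
\end{equation}
If some $j<k$ had $x_j\le2$, then $x_j\in[1,2]$. Using $r^{\ell-1}\le2r^\ell+2^{1-\ell}$ on $[0,1]$ and $2^{1-\ell}\le\epsilon/(2\delta)$, we would obtain
\[
\partial_j\phi\le-a+2\ell\cdot8\delta\,p_{I_k}r_k^{\ell-1}\le-a+2\ell(4\epsilon+4\epsilon)=-2\ell\epsilon<-2\epsilon,
\]
contrary to \eqref{eq:partial}. Hence $x_j>2$ for all $j<k$, so $r_k=1$. Then \eqref{eq:small} gives $p_{I_k}\le1/4$ and $V_k\ge1/4$, and
\[
F_{I_k}(w)-\phi(w,p)=8\delta(1-p_{I_k})V_k\ge\tfrac32\delta .
\]
This contradicts \eqref{eq:point}.

\subsection{Reaching $x_T>1/4$ takes many evaluations}

Fix the random seed of the algorithm, and run it against the following simulated oracle. The oracle keeps a counter $t$, initially $0$. On a query $(w,i,j)$, it increases $t$ by one if $t<T$ and $(i,j)=(I_{t+1},J_{t+1})$. It then answers using only the terms with $k\le t$ in \eqref{eq:hard}.

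Call a query point or the output \emph{lucky} if $x_k>1/4$ for some $k$ greater than the counter at the time the point is submitted. Consider a query that is not lucky, submitted with counter $t$. The terms $\psi(x_k)$ with $k>t$ and $V_k$ with $k>t+1$ vanish together with their gradients. The term $V_{t+1}$ occurs in the queried loss exactly when the counter increases. So the simulated answer is the true one, and the two runs coincide if no point is lucky.

A point of $\W$ has at most $12T$ coordinates above $1/4$. Given the simulated history, all the pairs $(I_k,J_k)$, and $\pi(1),\dots,\pi(t)$, each later $\pi(k)$ is uniform on at least $d-T$ coordinates. The probability that any of the at most $N+1$ points is lucky is thus at most $(N+1)\cdot12T^2/(d-T)=1/8$.

Call stage $k$ \emph{quick} if the counter reaches $k$ within $nm/8$ queries of reaching $k-1$. When the stage begins, $(I_k,J_k)$ is uniform and independent of $\pi$ and of the earlier pairs. Given these, the queries follow a fixed sequence until one of them hits $(I_k,J_k)$. Hence each stage is quick with probability at most $1/8$. If the counter reaches $T$ within $N\le Tnm/16$ queries, at least $T/2$ stages are quick. By Markov's inequality this has probability at most $1/4$.

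With probability at least $5/8$, therefore, no point is lucky and the counter ends below $T$. The true output then has $x_T\le1/4$ and is not pointwise stationary. Averaging over the seed, some fixed problem has success probability at most $3/8$. \qed

\section{Proof of Proposition~\ref{prop:point}}

\begin{proof}
For each task, use Lemma~\ref{lem:track} to maintain an estimate $g_i$ of $\nabla F_i(w)$ to accuracy $\epsilon/8$, and an estimate $\bar F_i$ of $F_i(w)$ to accuracy $\delta/4$. By Assumption~\ref{as} and \eqref{eq:lip}, we may take $\sigma=1$ and let $s_t$ be the step length. Give each tracker failure probability $\rho'/(2n)$ and $R=\lfloor40/\epsilon^2\rfloor+1$.

Start from any $w\in\W$ with $u_i=\bar F_i+\delta/4$. In each round, let $y$ minimize
\[
\omega(y)=\max_i\{u_i+\ip{g_i}y\}+\|y\|^2\qquad\text{subject to }w+y\in\W .
\]
This convex problem needs no evaluations. Its optimality condition provides $p\in\Delta_n$, supported on the maximizing indices, such that $-(\sum_ip_ig_i+2y)$ is normal to $\W$ at $w+y$. If $\|y\|\le\epsilon/4$, return $(w+y,p)$. Otherwise move to $w+y$, obtain new estimates $g_i^+$ and $\bar F_i^+$, and set
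\[
u_i^+=\min\big\{u_i+\ip{g_i}y+\|y\|^2,\ \bar F_i^++\delta/4\big\}.
\]
Abort before any move that would make the sum of $\|y\|^2$ over all moves exceed $5/2$. There are then at most $40/\epsilon^2$ moves, of total length at most $10/\epsilon$, and Lemma~\ref{lem:track} gives the stated cost.

Suppose all trackers are accurate. Then
\begin{equation}\label{eq:lin}
|F_i(w+y)-F_i(w)-\ip{g_i}y|\le\tfrac\epsilon8\|y\|+\tfrac12\|y\|^2 .
\end{equation}
When $\|y\|>\epsilon/4$, the right side is at most $\|y\|^2$. By induction, $F_i(w)\le u_i\le F_i(w)+\delta/2$ in every round. Strong convexity gives $\omega(y)\le\max_iu_i-\|y\|^2$. For any proposed move, both $\max_iu_i^+$ and $\max_iF_i(w+y)$ are at most $\omega(y)$. Since $\max_iu_i$ starts at most $3/2$ and $F_i\ge-1$, the run does not abort.

In the last round $\G(w+y,\sum_ip_ig_i+2y)=0$, so $\|\bar g(w+y,p)\|\le2\|y\|+\epsilon/8+\|y\|\le\epsilon$. By \eqref{eq:lin}, every difference $F_i(w+y)-u_i-\ip{g_i}y$ lies in $[-\delta/2-\epsilon^2/16,\ \epsilon^2/16]$. As $p$ is supported on the maximizers of $u_i+\ip{g_i}y$,
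\[
\max_iF_i(w+y)-\phi(w+y,p)\le\delta/2+\epsilon^2/8\le\delta .\qedhere
\]
\end{proof}

\end{document}
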